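\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Zp}{\mathbb{Z}^+}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\f}{\varphi}

\begin{document}

\title{\bf The Fredholm Transform as an Exponential and Local Rapid
Stabilization for a Kuramoto--Sivashinsky Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Coron and L\"u proved that a Kuramoto--Sivashinsky equation with one boundary
control can be stabilized at any prescribed exponential rate, for small $L^2$
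data and a noncritical anti-diffusion coefficient, by a feedback built from the
kernel of a Fredholm transform. We give a short and self-contained proof of this
theorem, for the same kernel and the same feedback. The transform with damping
parameter $a$ turns out to be $e^{aD}$, where $D$ is an explicit bounded operator
independent of $a$. Its invertibility is then automatic, and the kernel equation
follows from a commutator identity. The non-resonance condition imposed on $a$ in
the original statement is not needed.
\end{abstract}

\noindent{\bf 2020 Mathematics Subject Classification}. 93D15, 35Q53.

\medskip

\noindent{\bf Key Words}. Kuramoto--Sivashinsky equation, rapid stabilization,
Fredholm transform, commutator.

\section{Introduction}

The control system studied here is the Kuramoto--Sivashinsky (K-S) equation
\begin{equation}\label{KS}
\left\{
\begin{array}{ll}
v_t+v_{xxxx}+\lambda v_{xx}+vv_x=0, & t>0,\ x\in(0,1),\\[1mm]
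v(t,0)=v(t,1)=0, & t>0,\\[1mm]
v_{xx}(t,0)=f(t),\quad v_{xx}(t,1)=0, & t>0,\\[1mm]
v(0,\cdot)=v^0\in L^2(0,1),
\end{array}
\right.
\end{equation}
with $\lambda>0$ and a scalar control $f$. All functions are real valued, and
$\|\cdot\|$ is the norm of $L^2=L^2(0,1)$. Set
$$
X_T=C^0([0,T];L^2)\cap L^2(0,T;H^2(0,1)\cap H^1_0(0,1)).
$$
A solution on $[0,T]$ is a function $v\in X_T$ such that $v(0)=v^0$ and, for all
$\phi\in H^2(0,1)\cap H_0^1(0,1)$,
\begin{equation}\label{weakKS}
\frac{d}{dt}\int_0^1v\phi\,dx
+\int_0^1(v_{xx}\phi''+\lambda v_{xx}\phi+vv_x\phi)\,dx+f(t)\phi'(0)=0
\quad\text{in }\mathcal D'(0,T).
\end{equation}
The next statement is standard. A proof is included in Appendix~\ref{app}.

\begin{theorem}\label{well}
Let $F$ be a continuous linear functional on $L^2$ and let $v^0\in L^2$. With
$f(t)=F(v(t))$, system \eqref{KS} has a unique maximal solution $v$, defined on
an interval $[0,T^*)$. If $\|v(t)\|$ is bounded on $[0,T^*)$, then
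$T^*=+\infty$.
\end{theorem}

Let us review the work on stabilization that is closest to this paper.

In \cite{LK}, Liu and Krstic stabilized the K-S equation by a nonlinear boundary
feedback when $\lambda<4\pi^2$. In \cite{Cerpa}, for the linear equation with
other boundary conditions than ours, Cerpa found critical values of $\lambda$ and
treated the remaining values by pole shifting.

In \cite{CL}, Coron and L\"u obtained the local rapid stabilization of
\eqref{KS} through a Fredholm transform, following their work \cite{CLKdV} on the
Korteweg--de Vries equation. They construct the kernel by means of two Riesz
bases, and prove invertibility by a separate spectral argument. The Riesz basis
approach was developed in \cite{GHXZ1,GHXZ2,HL}. In \cite{BKS}, it was applied to
a K-S equation with two controls and variable anti-diffusion.

In \cite{GHMXZ}, Gagnon, Hayat, Marx, Xiang and Zhang avoided Riesz bases and
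compactness for a large class of linear systems. For a non-resonant damping
parameter, they invert an infinite Cauchy matrix explicitly and estimate the
infinite products which appear in the inverse. In \cite{MK}, Munteanu and Krstic
treated the linearized K-S equation, with a different target system, by Cauchy
matrices, the Fredholm alternative and entire functions.

In \cite{BH}, Boulard and Hayat stabilized a class of nonlinear parabolic
systems, with applications to the K-S equation, by shifting finitely many
eigenvalues. This gives rapid stabilization as well, but with another feedback.
The theorem of \cite{CL} concerns a specific feedback which shifts the whole
spectrum, and which we now describe.

As in \cite{CL}, we assume throughout Sections \ref{seck}--\ref{secproof} that
\begin{equation}\label{noncrit}
\lambda\notin\cN=\{\pi^2(i^2+j^2):\ i,j\in\Zp,\ i\ne j\},
\end{equation}
where $\Zp=\{1,2,\dots\}$. Equivalently, the numbers
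$$
\mu_j=-j^4\pi^4+\lambda j^2\pi^2,\qquad j\in\Zp,
$$
are pairwise distinct. Given $a\in\R$, the kernel equation on
$\Omega=(0,1)^2$ is
\begin{equation}\label{kernel}
\left\{
\begin{array}{l}
k_{xxxx}+\lambda k_{xx}-k_{yyyy}-\lambda k_{yy}+ak=a\delta(x-y),\\[1mm]
k(x,0)=k(x,1)=k_{yy}(x,0)=k_{yy}(x,1)=k_y(x,0)=0,\\[1mm]
k(0,y)=k(1,y)=k_{xx}(1,y)=0.
\end{array}
\right.
\end{equation}
It is understood in the sense of \cite{CL}, recalled in Section~\ref{seck}. The
transform and the feedback are given by
\begin{equation}\label{KF}
(Kv)(x)=\int_0^1k(x,y)v(y)\,dy,\qquad F(v)=\int_0^1k_{xx}(0,y)v(y)\,dy .
\end{equation}
Under \eqref{noncrit}, we prove two facts for every $a\in\R$:
\begin{enumerate}
\item the kernel $k$ exists and is unique (Theorem~\ref{thk});
\item $I-K=e^{aD}$ for a bounded operator $D$ on $L^2$ independent of $a$, so
that $I-K$ is invertible (Theorem~\ref{thinv}).
\end{enumerate}
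They lead to the main theorem.

\begin{theorem}\label{main}
Assume \eqref{noncrit}, and let $a,\nu\in\R$ satisfy
\begin{equation}\label{nu}
0<\nu<a-\mu_j\qquad\text{for all }j\in\Zp.
\end{equation}
Let $K$ and $F$ be given by \eqref{KF}. There are $r,C>0$ such that, whenever
$\|v^0\|\le r$, the solution of \eqref{KS} with $f(t)=F(v(t))$ exists for all
$t\ge0$ and
\begin{equation}\label{decay}
\|(I-K)v(t)\|\le e^{-\nu t}\|(I-K)v^0\|,\qquad
\|v(t)\|\le Ce^{-\nu t}\|v^0\| .
\end{equation}
\end{theorem}

\begin{remark}
Any $\nu>0$ satisfies \eqref{nu} once $a$ is large. Theorem~\ref{main} contains
\cite[Theorem 1.2]{CL}, where it is also assumed that $a>0$ and that $a$ is
non-resonant, that is, $a\neq\mu_i-\mu_j$ for all $i,j$.
\end{remark}

Here is the idea of the proof. In suitably scaled sine coordinates, the
linearization of \eqref{KS} is $\dot v=Av-f\one$, where
$A=\operatorname{diag}(\mu_j)$ and $\one=(1,1,\dots)$. Equation \eqref{kernel}
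asks for a matrix $U=I-K$ and a row vector $\Phi$ with
\begin{equation}\label{opeq}
U\one=\one,\qquad UA-(A-a)U=\one\Phi .
\end{equation}
This formulation is by now usual; see \cite{CGM} and
\cite[Section 1.3]{GHMXZ}. The known constructions start from
$U_{ij}=\Phi_j/(a+\mu_j-\mu_i)$. One must then solve an infinite linear system
for $\Phi$ and show that $U$ is invertible, and most of the work lies in these
two steps. We need neither of them, because it suffices to solve \eqref{opeq} to
first order in $a$. The sum of divided differences
\begin{equation}\label{defD}
(D\xi)_i=\sum_{j\ne i}\frac{\xi_j-\xi_i}{\mu_j-\mu_i}
\end{equation}
satisfies $D\one=0$ and $DA-AD+I=\one\sigma$, where $\sigma(\xi)=\sum_j\xi_j$.
Exponentiating these two relations gives \eqref{opeq} with $U=e^{aD}$.

\begin{remark}
For finitely many $\mu_j$, the matrix $D$ is classical. It is the transpose of
Calogero's matrix representing differentiation \cite{Cal1}; see \cite{Cal2} for
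the corresponding difference operators. Its commutation relation is the rank-one
relation of Calogero--Moser theory \cite{KKS}. It is also known that
\eqref{opeq} requires no non-resonance condition in finite dimension (see
\cite[Theorem 2.1]{GHMXZ}). What appears to be new is the use of $D$ as a bounded
generator of the Fredholm transforms. We treat only system \eqref{KS}, and we do
not recover the sharp dependence on $a$ of the estimates in \cite{GHMXZ}.
\end{remark}

Section~\ref{seck} solves \eqref{kernel}, Section~\ref{secinv} inverts $I-K$,
and Section~\ref{secproof} deals with the nonlinear closed loop. No result from
the papers above is used in the proofs.

\section{Well-posedness of \texorpdfstring{\eqref{kernel}}{the kernel equation}}
\label{seck}

We begin with the notion of solution from \cite{CL}. Let $\cE$ consist of the
functions $\rho\in C^\infty(\overline\Omega)$ which vanish on $\partial\Omega$
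and satisfy
$$
\rho_x(0,y)=\rho_{xx}(0,y)=\rho_{xx}(1,y)=\rho_{yy}(x,1)=0 .
$$
Let $\cG$ consist of the functions $k\in H^2(\Omega)\cap H_0^1(\Omega)$ for which
$x\mapsto k_{xx}(x,\cdot)$ and $y\mapsto k_{yy}(\cdot,y)$ belong to
$C^0([0,1];L^2)$ and $k_{yy}(\cdot,0)=k_{yy}(\cdot,1)=0$. A function $k\in\cG$
solves \eqref{kernel} if, for all $\rho\in\cE$,
\begin{equation}\label{weakk}
\int_\Omega(\rho_{xxxx}+\lambda\rho_{xx}-\rho_{yyyy}-\lambda\rho_{yy}+a\rho)\,
k\,dxdy=a\int_0^1\rho(x,x)\,dx .
\end{equation}

\begin{theorem}\label{thk}
Under \eqref{noncrit}, for each $a\in\R$ exactly one $k\in\cG$ solves
\eqref{kernel}.
\end{theorem}

The proof uses two lemmas, for which we fix some notation. Indices run over
$\Zp$, and $c,C$ denote positive constants which do not depend on the indices.
Put $\f_j(x)=\sqrt2\sin(j\pi x)$ and $\beta_j=\f_j'(0)=\sqrt2\pi j$. We identify
$v\in L^2$ with the sequence
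\begin{equation}\label{coord}
v_j=\frac1{\beta_j}\int_0^1v\f_j\,dx,\qquad\text{so that}\qquad
\|v\|^2=\sum_j\beta_j^2v_j^2 .
\end{equation}
For any sequence $\xi$, let $A\xi=(\mu_j\xi_j)_j$. Let
$Y=\{\xi\in\ell^\infty:A\xi\in\ell^\infty\}$, with the graph norm. Its elements
are the sequences which are $O(j^{-4})$, and we have continuous embeddings of
Banach spaces
\begin{equation}\label{spaces}
Y\subset L^2\subset\ell^1\subset\ell^\infty .
\end{equation}
We write $e_j$ for the $j$-th unit sequence. The matrices $M$ with
$\sup_i\sum_j|M_{ij}|<\infty$ form a Banach algebra $\cM$ of operators on
$\ell^\infty$.

All our estimates on the kernel come from two inequalities. First, by
\eqref{noncrit},
\begin{equation}\label{gap}
|\mu_i-\mu_j|=\pi^2|i^2-j^2|\,\big|\pi^2(i^2+j^2)-\lambda\big|
\ge c\,|i^4-j^4| .
\end{equation}
Second, define a symmetric matrix by $d_{ij}=|i^4-j^4|^{-1}$ for $i\ne j$ and
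$d_{jj}=\sum_{i\ne j}d_{ij}$. Then
\begin{equation}\label{sum}
\sum_i\Big(ij+\frac{j^3}{i}\Big)d_{ij}\le3\sum_{i\ne j}\frac1{i|i-j|}
\le9\omega_j,\qquad\text{where }\ \omega_j=\frac{1+\ln j}{j}.
\end{equation}
Indeed, a term with $i\neq j$ on the left equals $j/(i|i^2-j^2|)$, and the term
$i=j$ is at most $2\sum_{i\ne j}|i^2-j^2|^{-1}$. The last inequality follows from
partial fractions. Note that $(\omega_j)\in\ell^2$.

\begin{lemma}\label{lemD}
Formula \eqref{defD} defines a matrix $D\in\cM$ which is bounded on each of the
spaces in \eqref{spaces}. For $a\in\R$, set
$$
U=e^{aD},\qquad \Phi(\xi)=\int_0^a\sigma(e^{sD}\xi)\,ds,
\qquad\text{where }\ \sigma(\xi)=\sum_j\xi_j .
$$
Then $\Phi$ is a continuous linear functional on $\ell^1$, $U\one=\one$, and
\begin{equation}\label{conj}
UA\xi-(A-a)U\xi=\Phi(\xi)\one\qquad\text{for all }\xi\in Y .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{gap}, $|D_{ij}|\le Cd_{ij}$, so \eqref{sum} gives
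$\beta_i\sum_j|D_{ij}|\le C\omega_i$. Thus $D\in\cM$ and $D$ is bounded from
$\ell^\infty$ to $L^2$, hence on $L^2$, $\ell^1$ and $\ell^\infty$. In particular
$\Phi$ is continuous on $\ell^1$. Since $D\one=0$, we have $e^{sD}\one=\one$ for
all $s$. For $\xi\in Y$,
$$
(DA\xi-AD\xi)_i
=\sum_{j\ne i}\frac{\mu_j\xi_j-\mu_i\xi_i-\mu_i(\xi_j-\xi_i)}{\mu_j-\mu_i}
=\sigma(\xi)-\xi_i .
$$
This shows that $AD$ is bounded from $Y$ to $\ell^\infty$, so $D$ is bounded on
$Y$ too. We may therefore differentiate in $\ell^\infty$:
$$
\frac{d}{ds}\,e^{-sD}Ae^{sD}\xi=e^{-sD}(AD-DA)e^{sD}\xi
=\xi-\sigma(e^{sD}\xi)\one .
$$
Integrating from $0$ to $a$ and applying $U$ gives \eqref{conj}.
\end{proof}

The second lemma rewrites \eqref{weakk} in coordinates. For $k\in L^2(\Omega)$,
let $\hat k_{ij}=\int_\Omega k(x,y)\f_i(x)\f_j(y)\,dxdy$. Recall that
$k\in H^2(\Omega)\cap H_0^1(\Omega)$ if and only if
$\sum_{i,j}(i^4+j^4)\hat k_{ij}^2<\infty$. In the coordinates \eqref{coord}, the
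matrix of $I-K$ is
\begin{equation}\label{defS}
S_{ij}=\delta_{ij}-\frac ji\,\hat k_{ij} .
\end{equation}

\begin{lemma}\label{lemS}
Let $k\in H^2(\Omega)\cap H_0^1(\Omega)$. Then $S\in\cM$, and \eqref{weakk} holds
for all $\rho\in\cE$ if and only if
\begin{equation}\label{mateq}
S\one=\one\quad\text{and, for each $j$,}\quad
(a+\mu_j-\mu_i)S_{ij}\ \text{ is independent of }i .
\end{equation}
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, the sequence $(\sum_jj|\hat k_{ij}|)_i$ is in
$\ell^2$. Hence $S\in\cM$ and $(S\one)_i\to1$ as $i\to\infty$.

Let $\rho\in\cE$. The numbers $\pi^4i^2j^2\hat\rho_{ij}$ are the coefficients of
$\rho_{xxyy}$, so $\sum_{i,j}ij|\hat\rho_{ij}|<\infty$ and the sine series of
$\rho$ converges in $C^1(\overline\Omega)$. Using $\rho_x(0,y)=0$, we get
\begin{equation}\label{rho}
\int_0^1\rho(x,x)\,dx=\sum_j\hat\rho_{jj},\qquad
\sum_ii\hat\rho_{ij}=0\quad\text{for each }j .
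\end{equation}
Put $\eta_i=\int_0^1\rho_{yy}(x,0)\f_i(x)\,dx$, so that $\eta\in\ell^2$. By
integration by parts, the factor of $k$ in \eqref{weakk} has coefficients
$(a+\mu_j-\mu_i)\hat\rho_{ij}-\beta_j\eta_i$. Parseval's identity, \eqref{defS}
and \eqref{rho} turn \eqref{weakk} into
\begin{equation}\label{parseval}
\sum_j\frac1j\sum_i(a+\mu_j-\mu_i)S_{ij}\,i\hat\rho_{ij}
+\sum_i\beta_i\eta_i\big(1-(S\one)_i\big)=0 .
\end{equation}
The rearrangement is allowed because
$\sum_{i,j}|\eta_i\beta_j\hat k_{ij}|<\infty$. By \eqref{rho}, condition
\eqref{mateq} implies \eqref{parseval}.

For the converse, take $\rho=(\f_n(x)/n-\f_1(x))\,b(y)$, which is in $\cE$ if
$b$ is smooth and $b(0)=b(1)=b''(1)=0$. For $b=\f_j$ we have $\eta=0$, and
\eqref{parseval} reads $(a+\mu_j-\mu_n)S_{nj}=(a+\mu_j-\mu_1)S_{1j}$. This is the
second part of \eqref{mateq}, and it makes the double sum in \eqref{parseval}
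vanish for all $\rho\in\cE$. For $b=y(1-y)(2-y)$ we have $b''(0)\ne0$, and
\eqref{parseval} now gives $(S\one)_n=(S\one)_1$. So $S\one$ is a constant
sequence with limit $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thk}]
We show that the only possible choice is $S=U$, and then that it yields a kernel
in $\cG$.

\begin{center}\textbf{Step 1: uniqueness}\end{center}

Let $k\in\cG$ be a solution. By \eqref{mateq},
$$
SA\xi-(A-a)S\xi\in\R\one\qquad\text{for all }\xi\in Y .
$$
Take $\xi=e^{-aD}e_j\in Y$. Identity \eqref{conj}, with $-a$ in place of $a$ and
applied to $e_j$, gives $A\xi-(\mu_j-a)\xi\in\R\one$. Since $S\one=\one$, it
follows that
$$
(\mu_j-A)S\xi\in\R\one .
$$
The $j$-th entry of this constant sequence is zero, so all its entries are zero.
As the $\mu_i$ are distinct, $S\xi$ is a multiple of $e_j$. Thus the matrix
$Se^{-aD}\in\cM$ is diagonal. It fixes $\one$, so it is the identity. Hence
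$S=U$, and this determines $k$.

\begin{center}\textbf{Step 2: existence}\end{center}

Set $K_{ij}=\delta_{ij}-U_{ij}$ and $\hat k_{ij}=(i/j)K_{ij}$. The sequence
$\Phi_j=\Phi(e_j)$ is bounded, and \eqref{conj} with $\xi=e_j$ reads
\begin{equation}\label{entries}
(a+\mu_j-\mu_i)U_{ij}=\Phi_j .
\end{equation}
So $U$ satisfies \eqref{mateq}. By Lemma~\ref{lemS}, we only have to check that
$k=\sum_{i,j}\hat k_{ij}\f_i(x)\f_j(y)$ belongs to $\cG$.

Since $U\in\cM$, \eqref{entries} shows that $(\mu_j-\mu_i)U_{ij}$ is bounded. By
\eqref{gap}, $|K_{ij}|\le Cd_{ij}$ for $i\ne j$. The same bound holds for $i=j$
because $\sum_jK_{ij}=0$. Therefore \eqref{sum} gives
\begin{equation}\label{yy}
\sum_jj^2|\hat k_{ij}|\le C\omega_i .
\end{equation}
Next, insert $-\mu_i=\pi^4i^4-\lambda\pi^2i^2$ in \eqref{entries} and divide by
$\pi^2ij$. This gives
\begin{equation}\label{xx}
-\pi^2i^2\hat k_{ij}=\frac2{\beta_i}\,\frac{\Phi_j}{\beta_j}+\theta_{ij},\qquad
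\theta_{ij}=\frac{(a+\mu_j-\lambda\pi^2i^2)K_{ij}-a\delta_{ij}}{\pi^2ij},
\end{equation}
and, by \eqref{sum} again,
\begin{equation}\label{theta}
\sum_i|\theta_{ij}|\le C\omega_j .
\end{equation}
By \eqref{yy}--\eqref{theta}, both $(j^2\hat k_{ij})$ and $(i^2\hat k_{ij})$ are
square summable. Hence $k\in H^2(\Omega)\cap H^1_0(\Omega)$. Since
$1-x=\sum_i(2/\beta_i)\f_i(x)$ in $L^2$, we have
\begin{align*}
k_{yy}(x,y)&=-\pi^2\sum_i\Big(\sum_jj^2\hat k_{ij}\f_j(y)\Big)\f_i(x),\\
k_{xx}(x,y)&=(1-x)q(y)+\sum_j\Big(\sum_i\theta_{ij}\f_i(x)\Big)\f_j(y),
\qquad q=\sum_j\frac{\Phi_j}{\beta_j}\f_j\in L^2 .
\end{align*}
By \eqref{yy} and \eqref{theta}, the inner sums are continuous on $[0,1]$, vanish
at $0$ and $1$, and are bounded by $C\omega_i$ and $C\omega_j$ respectively. As
$(\omega_j)\in\ell^2$, the two outer series converge in $C^0([0,1];L^2)$, as
functions of $y$ and of $x$ respectively, and vanish at both endpoints. Thus
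$k\in\cG$, and $k_{xx}(0,\cdot)=q$.
\end{proof}

\section{Invertibility of \texorpdfstring{$I-K$}{I-K}}\label{secinv}

The construction above already contains the inverse of the transform, and it
also identifies the feedback.

\begin{theorem}\label{thinv}
Assume \eqref{noncrit} and let $a\in\R$. On $L^2$, one has $I-K=e^{aD}$ and
$F=\Phi$. In particular, $I-K$ has the bounded inverse $e^{-aD}$.
\end{theorem}

\begin{proof}
The matrix of $I-K$ is $S=U=e^{aD}$, and $D$ is bounded on $L^2$ by
Lemma~\ref{lemD}. For $v\in L^2\subset\ell^1$, we have
$F(v)=\int_0^1qv\,dy=\sum_j\Phi_jv_j=\Phi(v)$.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{secproof}

Let $v$ be the maximal solution given by Theorem~\ref{well}. In the coordinates
\eqref{coord}, equation \eqref{weakKS} with $\phi=\f_j$ becomes
\begin{equation}\label{modes}
v_j'=\mu_jv_j-F(v)+Q_j(v),\qquad
Q_j(v)=\frac12\int_0^1v^2\cos(j\pi x)\,dx .
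\end{equation}
The map $Q=(Q_j)_j$ vanishes at $0$ and satisfies
\begin{equation}\label{Q}
|Q(u)-Q(\tilde u)|_{\ell^\infty}\le\tfrac12\|u+\tilde u\|\,\|u-\tilde u\|
\qquad\text{for }u,\tilde u\in L^2 .
\end{equation}
Fix $t<T^*$ and let $\xi=\int_0^tv(s)\,ds$. Since $F=\Phi$, integrating
\eqref{modes} gives
$$
v(t)-v^0=A\xi-\Phi(\xi)\one+\int_0^tQ(v(s))\,ds .
$$
All the terms other than $A\xi$ are in $\ell^\infty$, so $\xi\in Y$. Apply $U$
and use Lemma~\ref{lemD}. For $w=(I-K)v=Uv$ and $g=UQ(v)$, we obtain
$$
w(t)-w(0)=(A-a)\int_0^tw(s)\,ds+\int_0^tg(s)\,ds .
$$
By \eqref{Q} and Theorem~\ref{thinv}, $g$ is continuous with values in
$\ell^\infty$, and
$$
w_j'=(\mu_j-a)w_j+g_j,\qquad |g|_{\ell^\infty}\le C\|w\|^2 .
$$

Put $\gamma_j=a-\mu_j-\nu$. By \eqref{nu}, $\gamma_j\ge cj^4$. Hence
$\gamma=\min_j\gamma_j>0$ and $\sum_j\beta_j^2/\gamma_j<\infty$. Young's
inequality gives
$$
\frac{d}{dt}\big(e^{2\nu t}w_j^2\big)=e^{2\nu t}(-2\gamma_jw_j^2+2w_jg_j)
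\le e^{2\nu t}\Big(-\gamma w_j^2+\frac{g_j^2}{\gamma_j}\Big).
$$
Integrate in time, multiply by $\beta_j^2$ and sum over $j$. With a constant
$C_1>0$ independent of $v^0$, we find that, for $t<T^*$,
\begin{equation}\label{energy}
e^{2\nu t}\|w(t)\|^2\le\|w(0)\|^2
-\int_0^te^{2\nu s}\|w(s)\|^2\big(\gamma-C_1\|w(s)\|^2\big)\,ds .
\end{equation}
Choose $r>0$ such that $\|v^0\|\le r$ implies $C_1\|w(0)\|^2<\gamma$. At a first
time $t$ with $C_1\|w(t)\|^2=\gamma$, \eqref{energy} would give
$\|w(t)\|\le\|w(0)\|$, which is impossible. So the integrand in \eqref{energy} is
nonnegative, and $\|w(t)\|\le e^{-\nu t}\|w(0)\|$ on $[0,T^*)$. By
Theorem~\ref{thinv}, both inequalities in \eqref{decay} hold on $[0,T^*)$. In
particular $\|v(t)\|$ is bounded, and $T^*=+\infty$ by Theorem~\ref{well}. \qed

\appendix
\section{Well-posedness of the closed-loop Cauchy problem}\label{app}

\begin{proof}[Proof of Theorem~\ref{well}]
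The span of the $\f_j$ is dense in $H^2(0,1)\cap H_0^1(0,1)$. So $v\in X_T$ is a
solution if and only if $v(0)=v^0$ and \eqref{modes} holds for all $j$. Fix
$m>\max_j\mu_j$, and put
$$
\alpha_j=m-\mu_j\ge cj^4,\qquad P(v)=mv-F(v)\one+Q(v).
$$
By \eqref{Q}, $P:L^2\to\ell^\infty$ is Lipschitz on bounded sets. The Cauchy
problem for \eqref{modes} is equivalent to
\begin{equation}\label{fix}
v=z+JP(v),\qquad z_j(t)=e^{-\alpha_jt}v_j^0,\qquad
(Jh)_j(t)=\int_0^te^{-\alpha_j(t-s)}h_j(s)\,ds .
\end{equation}
We have $\|z(t)\|\le\|v^0\|$, and $z\in X_T$ because
$\sum_jj^4\beta_j^2(v^0_j)^2/\alpha_j\le C\|v^0\|^2$. Moreover, for $t\le T$,
$$
|(Jh)_j(t)|\le\min(T,\alpha_j^{-1})\,|h|_{C^0([0,T];\ell^\infty)},
\qquad\text{and}\qquad\sum_jj^4\beta_j^2\alpha_j^{-2}<\infty .
$$
By dominated convergence, $J$ maps $C^0([0,T];\ell^\infty)$ into
$C^0([0,T];H^2(0,1)\cap H_0^1(0,1))$, with a norm which tends to $0$ as $T\to0$.

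Hence, for each $R>0$, there is $T_R>0$ such that, if $\|v^0\|\le R$ and
$T\le T_R$, the map $v\mapsto z+JP(v)$ is a contraction of the closed ball of
radius $R+1$ in $C^0([0,T];L^2)$. Its fixed point belongs to $X_T$ by
\eqref{fix}, and is therefore a solution. Two solutions on a compact interval
with the same initial datum are bounded in $L^2$ by a common $R$, so they agree on
successive intervals of length $T_R$. This gives a unique maximal solution. If it
stays bounded by $R$, it extends by $T_R$ beyond any $t<T^*$, and so
$T^*=+\infty$.
\end{proof}

\end{document}
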